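\documentclass[10pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}{{\boldsymbol{s}}}
\newcommand{\bsigma}{{\boldsymbol{\sigma}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algo}{\textnormal{TREE-S}}

\title{Strategic Arms Can Be Made to Reveal the Best Arm:\\ Click-Bandits Beyond the $\sqrt{KT}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the strategic click-bandit of Kleine Buening, Saha, Dimitrakakis and Xu, each of $K$ arms chooses its own click-rate in order to collect clicks over $T$ rounds. Those authors obtain regret $\tilde\cO(\sqrt{KT})$ in every Nash equilibrium and state a nearly matching lower bound. We show that this lower bound is false, and that the optimal regret is $\sqrt T$ up to logarithmic factors in $K$ and $T$. Our mechanism, \algo{}, works in the original model, without payments or a communication channel. It has regret $\cO(\sqrt T\log(KT))$ in \emph{every} Nash or correlated equilibrium, and it pulls only $\cO(\log K)$ distinct arms. Strategic arms thus permit sublinear regret with exponentially many unrelated arms, which is impossible with non-strategic ones. The mechanism induces the arms to encode directions to the best arm in their click-rates. If the arms optimize only up to $\delta$ clicks, the regret is $\tilde\cO(\sqrt T+\delta K^2)$. In contrast, dominant strategies that depend only on an arm's own quality cannot beat $\sqrt{KT}$.
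\end{abstract}

\section{Introduction}

A recommendation platform has to find good items in a large catalogue. It must also deal with vendors, who write the descriptions of those items and profit from exaggerating them. Kleine Buening et al.~\cite{KB23} combine the two problems in the \emph{strategic click-bandit}. Each arm $i$ has a fixed mean post-click reward $\mu_i$, chooses a click-rate $s_i$, and wants to be clicked. The learner observes neither quantity directly. It wants to recommend the best arm, and it wants that arm's click-rate to suit its quality.

Work on strategic arms usually treats their behavior as a cost, and takes the non-strategic rate $\sqrt{KT}$ as the target. The UCB-S mechanism of \cite{KB23} meets this target up to logarithmic factors, and Theorem~5.5 of that paper asserts that no mechanism does better, even in its most favorable equilibrium.

However, an equilibrium depends on the whole instance. The click-rate of one arm can therefore carry information about other arms, including arms the learner never pulls. We show that the learner can extract this information in every equilibrium.

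There are three obstacles. First, the informants are also the contestants, so an arm that leads the learner to a better rival may lose its own traffic. Second, an arm can signal only by distorting its click-rate, and the best arm must hardly distort it at all. Third, the learner reads a signal by pulling the arm, so each arm would like its signal to be as slow to read as possible. Our mechanism overcomes all three. Our contributions are as follows.
\begin{enumerate}
\item We show that regret $\Omega(\sqrt{KT})$ is unavoidable for $K\le T$ if each arm's equilibrium strategy depends only on its own mean. This covers dominant-strategy mechanisms in the usual sense (Proposition~\ref{prop:private}).
\item We design \algo{} and characterize the strategies that rational arms can play under it (Theorem~\ref{thm:char}). It has regret $\cO(\sqrt T\log(KT))$ in every equilibrium (Theorem~\ref{thm:regret}, Corollary~\ref{cor:strong}). This is our main result. It improves the dependence on $K$ exponentially and disproves the lower bound of \cite{KB23}.
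\item We show that regret $\Omega(\sqrt{T/\log T})$ is necessary, which determines the minimax rate up to logarithmic factors (Theorem~\ref{thm:lower}).
\item We extend the guarantee to the long-run behavior of arms that learn by repeated interaction (Section~\ref{sec:repeated}).
\end{enumerate}

\section{Related Work}

Braverman et al.~\cite{BMSW19} introduced bandits with strategic arms, in a model where arms withhold part of their reward; see also \cite{BCP25,ESS23}. One of their mechanisms already interprets an arm's action as a report of its \emph{own} mean. The closest work to ours is \cite{KB23}, from which we take the model and the idea of screening click-rates against estimated rewards. Later work studies arms that misreport feature vectors \cite{KB24,LZ26}. To our knowledge, no earlier mechanism for strategic arms has regret polylogarithmic in the number of arms.

Eliciting what agents know about each other is the subject of implementation theory \cite{Mas99}. We borrow from Abreu and Matsushima~\cite{AM92} the use of low-probability events to drive an iterated elimination of strategies. That literature supplies agents with free messages. Here the only message is a payoff-relevant action, observed with noise and at a cost.

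Several other ingredients have precedents. Making an agent's prospects independent of its own nomination is the principle of impartial selection \cite{AFPT11}. Rewarding a claim by a random spot check is the principle of rational proofs \cite{AM12}. Our races unravel like the traveler's dilemma \cite{Bas94}. Untrusted provers can save a learner queries \cite{CLW25}, including in bandits \cite{CRS25}, but those provers are separate from the arms and communicate freely. Finally, our lower bound adapts a likelihood-ratio argument from repeated moral hazard; see Sugaya and Wolitzky~\cite{SW25}.

\section{The Strategic Click-Bandit Problem}

We use the model of \cite{KB23}. Arm $i\in[K]$ has a reward distribution on $[0,1]$ with mean $\mu_i$. The learner commits to a possibly randomized mechanism $M$. The arms then simultaneously choose click-rates $\bs=(s_1,\dots,s_K)\in[0,1]^K$. In each round $t=1,\dots,T$, the mechanism pulls one arm $i_t$, which is clicked with probability $s_{i_t}$. The mechanism sees whether there was a click and, if so, an independent reward from that arm. It is told neither the means nor the click-rates.

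\subsection{Learner's Utility}

A pull of arm $i$ gives the learner utility $u(s_i,\mu_i)$. The function $u$ is known to the learner and satisfies:
\begin{enumerate}
\item[(A1)] $u$ is $L$-Lipschitz in the $\ell_1$-norm.
\item[(A2)] $u^*(\mu):=\max_s u(s,\mu)$ is increasing.
\item[(A3)] The maximizer $s^*(\mu)$ is $H$-Lipschitz, where $H\ge1$, and $s^*(\mu)\ge s_0>0$.
\end{enumerate}
Let $\mu^*=\max_i\mu_i$. Since $u^*$ is also $L$-Lipschitz, the loss from one pull of arm $i$ is
\begin{equation}\label{eq:loss}
u^*(\mu^*)-u(s_i,\mu_i)\le L\big(\mu^*-\mu_i+|s_i-s^*(\mu_i)|\big)\le 2L.
\end{equation}

\subsection{Arms' Utility and Rationalizable Strategies}

The utility $v_i(s_i,s_{-i})$ of arm $i$ is its expected number of clicks. A distribution $\bsigma$ on $[0,1]^K$ is a \emph{correlated equilibrium} if no arm gains by applying a measurable map to its own coordinate. It is a \emph{Nash equilibrium} (NE) if it is also a product distribution. Our upper bound holds under the weaker requirement of rationalizability \cite{BD87}, which allows arms to hold mistaken beliefs about each other's strategies. We also allow them to optimize approximately.

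\begin{definition}
A product $S=S_1\times\dots\times S_K$ of nonempty closed subsets of $[0,1]$ is \emph{$\delta$-stable} if, for every $i$ and $s_i\in S_i$, there is a distribution $\nu$ on $S_{-i}$ with
\[
v_i(s_i,\nu)\ge\max_{s'\in[0,1]}v_i(s',\nu)-\delta .
\]
A profile is \emph{$\delta$-rationalizable} if it belongs to a $\delta$-stable set.
\end{definition}

\begin{lemma}\label{lem:exist}
Under any mechanism, the utilities $v_i$ are polynomials in $\bs$ and a NE exists. Every correlated equilibrium is supported on $0$-rationalizable profiles.
\end{lemma}

\subsection{Strategic Regret}

The regret of $M$ at the profile $\bs$ is
\[
R_T(M,\bs)=\E\Big[\sum_{t=1}^T \big(u^*(\mu^*)-u(s_{i_t},\mu_{i_t})\big)\Big],
\]
and $R_T(M,\bsigma)$ is its average over $\bs\sim\bsigma$. The \emph{strong strategic regret} $R_T^+(M)$ is the maximum of $R_T(M,\bsigma)$ over all NE. The \emph{weak strategic regret} $R_T^-(M)$ is the minimum.

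\section{Limitations of Dominant-Strategy Mechanisms}

Kleine Buening et al.\ ask for a mechanism with a desirable equilibrium in dominant strategies. In the usual sense of that term, an arm's strategy depends only on its own type. For such strategies, the $\sqrt{KT}$ barrier does hold.

\begin{proposition}\label{prop:private}
Let $K\ge2$ and $u(s,\mu)=s\mu$. Suppose there are mixed strategies $\sigma_i(\mu_i)$, each depending only on $\mu_i$, that form a NE under $M$ in every instance with Bernoulli rewards. Then in some such instance this equilibrium has regret at least $\min\{T,\sqrt{KT}\}/28$.
\end{proposition}

\begin{proof}[Proof Sketch]
When all means are equal, some arm receives at most $T/K$ clicks. It receives no more by imitating a slightly better type. These clicks are too few for the learner to tell the imitation from the better type. See Appendix~\ref{app:private}.
\end{proof}

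To do better, a mechanism must make each arm's behavior depend on the quality of other arms.

\section{Learning from Strategic Arms: \algo{}}\label{sec:mech}

\algo{} (Tree Search with Screening) places the arms in a tree and follows one path from the root. At each node, one of two arms acts as a guide and indicates where to go. The guide is then out of the contest, so it has no stake in the direction it gives. Rare audits reward correct directions. The arm found at the end receives a quota of \emph{clicks}, so it gains nothing from a slightly higher click-rate.

\paragraph{Parameters.} Fix $K\ge4$, $T\ge 2$ and a tolerance $\delta\ge K^{-2}$. Put
\[
D=\lceil\log_2K\rceil,\qquad \Lambda=1280H^2\log(KT),\qquad \eps=\sqrt{\frac{2000D\Lambda}{s_0T}} .
\]
Let $J$ be the largest integer with $16^{J-1}\eps\le s_0/12$. For each \emph{level} $k\in[J]$, let $\eps_k=16^{J-k}\eps$ and $m_k=\lceil\Lambda/\eps_k^2\rceil$. Finally, put
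\[
b=200KJ\delta,\qquad p=\frac{Kb}{m_J},\qquad q=\frac{100\eps}{s_0^2}+\frac{5p}{s_0}.
\]
We assume that $\eps\le s_0^2/200$ and $q\le1/2$. Otherwise the bound of Theorem~\ref{thm:regret} is at least of order $LT$, and any mechanism satisfies it. These assumptions give $2\le J=\cO(\log T)$, $\eps_1>s_0/192$ and $p\le1/10$.

\paragraph{The tree.} A single arm forms a leaf. Given $n\ge3$ arms, place two of them at the root, split the others into groups, and recurse on each group. For $n=3,\dots,7$ the group sizes are
\[
(1),\quad(1,1),\quad(1,1,1),\quad(1,3),\quad(1,1,3).
\]
For $n\ge8$, use two groups whose sizes differ by at most one. No group has size $2$ or more than $n/2$. Hence the height $h$ of any node satisfies $2^h\le K$, where leaves have height $0$. Since $K\ge4$, there are at least two leaves. We fix two leaf arms $x$ and $y$. Arm $y$ will receive all unused rounds.

Each node has five \emph{options}. At an internal node, options $1,2$ are its two arms, and options $3,4,5$ list its children, with repetition if necessary. At a leaf, all five options are its arm. We write $\mu(w)$ for the largest mean in the subtree of node $w$. For an option $a$, we write $\mu(a)$ for the mean of that arm or the largest mean in that subtree.

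\paragraph{Blocks and messages.} The mechanism replaces each observed reward $r$ by a Bernoulli draw with mean $r$, so we may assume that rewards are Bernoulli. A \emph{$k$-block} pulls one arm until it has been clicked $m_k$ times. It returns the average reward $\hat\mu$, the click frequency $\hat s$, and $\hat d=s^*(\hat\mu)-\hat s$. The block \emph{times out} if it is unfinished after $\lfloor5m_k/s_0\rfloor$ pulls.

Each arm has one \emph{reading block} per level, which is run at most once. The arm is \emph{silent} at level $k$ if $k<J$ and this block returns $|\hat d|<\eps_k/2$. Otherwise it \emph{speaks}. Its \emph{message} is $(k,a)$, where $k$ is the first level at which it speaks and $a\in[5]$ is the option nearest to that block's $\hat d/\eps_k$. To \emph{read} an arm means to run all of its $J$ reading blocks that have not yet been run.

The \emph{codeword} of arm $i$ for $(k,a)$ is the click-rate $s^*(\mu_i)-a\eps_k$. A strategy \emph{encodes} $(k,a)$ if it is within $\eps/4$ of this codeword. All such strategies lie in $[s_0/2,s^*(\mu_i)]$. Low levels are quick to recognize, while level $J$ is within $6\eps$ of the desired click-rate.

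\paragraph{Mechanism 1 (\algo{}).} Run one of the following three procedures.
\begin{itemize}
\item With probability $p$, \textsc{Audit} a uniformly random arm.
\item With probability $q$, \emph{inspect} $y$: run a $J$-block on $y$, and call \textsc{Award}$(x)$ if $|\hat d|>\eps$.
\item Otherwise, run \textsc{Descent}.
\end{itemize}
When the procedure ends, or as soon as any block times out, give all remaining rounds to $y$.

\textsc{Descent.} Start at the root. At a leaf, call \textsc{Award} on its arm. At an internal node, hold a \emph{race} between its two arms, as follows. For $k=1,2,\dots$, run on each arm its level-$k$ reading block and one further $k$-block, its \emph{comparison block}. The arms are \emph{separated} at level $k$ if the average rewards of these comparison blocks differ by more than $\eps_k$. The race ends at the first level $k$ at which an arm speaks or the arms are separated. Then:
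\begin{enumerate}
\item If neither arm spoke, end the procedure.
\item If one arm spoke, it is the \emph{guide}. If both spoke, the guide is the arm with the smaller average reward in its level-$k$ comparison block, with ties broken by index.
\item If only one arm spoke and the arms are not separated, give the guide two extra $(k+1)$-blocks.
\item If the guide's option is a child, move to that child. If it is either arm of the node, call \textsc{Award} on the arm that is \emph{not} the guide.
\end{enumerate}

\textsc{Award}$(i)$. We call $i$ the \emph{candidate}. Read $i$. It \emph{passes} if its message has level $J$. In that case, obtain $\hat\mu$ from a fresh $J$-block, and let $N$ be the number of rounds spent so far on other arms. Pull $i$ until time runs out or its total number of clicks since round $1$ reaches
\[
Q=\big\lfloor(s^*(\hat\mu)-7\eps)(T-N)\big\rfloor .
\]
If $i$ does not pass and $i=y$, call \textsc{Award}$(x)$. In all cases the procedure then ends.

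\textsc{Audit}$(i)$. A \emph{prize} is one $J$-block for arm $i$. Let $\psi(z)=\max\{-1,\min\{1,z/\eps\}\}$.
\begin{enumerate}
\item Read $i$, obtaining $(k,a)$. Run a fresh $J$-block on $i$. Give a first prize if its $\hat d$ is within $\eps/8$ of $a'\eps_{k'}$ for some $(k',a')\in[J]\times[5]$.
\item For each option $a'$ of $i$'s node, find its \emph{target}. The target of an arm is that arm, and the target of a leaf is its arm. For an internal node, read its first arm and take the target of the option in that arm's message.

Then run two fresh $J$-blocks on every arm that lies on this chain of first arms or is its target. An arm that is both receives only two blocks. Let $X_{a'},Y_{a'}$ be the average rewards of the target's two blocks.
\item Let $Z$ be the average reward of a fresh $J$-block on $i$. Give a second and a third prize with respective probabilities
\[
\frac12+\frac1{10}\sum_{a'=1}^5\psi(X_a-Y_{a'})
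\qquad\text{and}\qquad
\frac12+\frac{J+1-k}{4J}\Big(\psi(X_a-Z)-\frac14\Big).
\]
\end{enumerate}

A sure prize is worth $pm_J/K=b$ clicks ex ante. The first prize rewards playing near a codeword, and the second rewards a good direction. The third is a bet that the arm's target is better than the arm itself, with a stake that grows as the level falls. Every run pulls $\cO(\log K)$ distinct arms.

\subsection{Characterizing the Rationalizable Strategies under \algo{}}

Rational arms give nearly correct directions, and a race is slow only if both of its arms are good.

\begin{theorem}\label{thm:char}
Every $\delta$-rationalizable profile $\bs$ under \algo{} satisfies the following.
\begin{enumerate}
\item[(i)] Every arm $i\ne y$ encodes a message $(k_i,a_i)$, and $|s_y-s^*(\mu_y)|\le2\eps$.
\item[(ii)] If $i$ is at an internal node $w$ of height $h$, then $\mu(a_i)\ge\mu(w)-2^h\eps/(16K)$.
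\item[(iii)] If $i\neq y$ is at node $w$ and $\mu_i\ge\mu(w)-\eps/8$, then $k_i=J$.
\item[(iv)] Let $A,B$ be the arms of an internal node $w$, with $\mu_A\le\mu_B$. Then $\mu_B-\mu_A\le\eps_\ell/2$ for every level $\ell<k_A$. Moreover, if $\mu_B\le\mu(w)-\eps/2$, then $k_A=k_B=1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:char}. Because allocations are measured in clicks, an arm's payoff is essentially a function of its message. Its option matters only in its own audit, which gives (ii) by induction from the leaves. For (iv), the guide's extra blocks make it costless to speak one level before the race would otherwise end. The third prize makes doing so strictly profitable for an inferior arm. Two inferior arms therefore undercut each other down to level~$1$.

\subsection{Upper Bound on the Strong Strategic Regret of \algo{}}

\begin{theorem}\label{thm:regret}
Let $u$ satisfy (A1)--(A3), and let $K\ge4$, $T\ge2$ and $\delta\ge K^{-2}$. In every instance and at every $\delta$-rationalizable profile $\bs$,
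\[
R_T(\algo,\bs)\le \frac{CL}{s_0^{5/2}}\Big(H\sqrt{T\log K\,\log(KT)}+\delta K^2\log K\,\log T\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}[Proof Sketch]
Treat $L,H,s_0$ as constants. The descent finds an $\cO(\eps)$-optimal arm whose click-rate is within $\cO(\eps)$ of the desired one. A race ending at level $k$ takes $\cO(\Lambda/\eps_k^2)$ rounds and loses $\cO(\eps_k)$ per round. The at most $D$ races thus cost $\cO(D\Lambda/\eps)=\cO(\eps T)$. Audits and inspections cost $\cO(qT)$. See Appendix~\ref{app:regret}.
\end{proof}

For $\delta=K^{-2}$ the first term dominates the second, and Lemma~\ref{lem:exist} gives the following.

\begin{corollary}\label{cor:strong}
With $\delta=K^{-2}$,
\[
R_T^+(\algo)=\cO\big(LHs_0^{-5/2}\sqrt T\,\log(KT)\big).
\]
The same bound holds in every correlated equilibrium.
\end{corollary}

The regret is therefore sublinear whenever $\log K=o(\sqrt T)$. With non-strategic arms, every algorithm has linear worst-case regret once $K\ge T$ \cite{ACFS02}. The improvement does not require infinitesimal incentives: if arms ignore gains of up to one click, the regret is $\tilde\cO(\sqrt T+K^2)$.

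\begin{remark}[The lower bound of \cite{KB23}]
Theorem~5.5 of \cite{KB23} claims $R_T^-(M)=\Omega(\sqrt{KT})$ for every mechanism. Its proof fixes $u(s,\mu)=s\mu$, and the claim is meant to cover mechanisms that know $u$, as UCB-S does. For this utility we may take $L=H=s_0=1$, so Corollary~\ref{cor:strong} contradicts the claim once $K\gg\log^2T$.

The proof in \cite{KB23} assumes that arms with equal click and reward distributions are treated alike. It infers that an arm can obtain many pulls by copying a frequently pulled arm. That assumption loses generality. Under \algo{}, copying does not help an arm if the guides point elsewhere.
\end{remark}

\subsection{Lower Bound for Weak Strategic Regret}

The factor $\sqrt T$ is nearly necessary, because the learner must deter the best arm from raising its click-rate.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $T\ge16$, $u(s,\mu)=\mu-(s-\frac12)^2$ and $(\mu_1,\dots,\mu_K)=(1,0,\dots,0)$. Every mechanism satisfies $R_T^-(M)\ge\frac1{24}\sqrt{T/\log T}$.
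\end{theorem}

The proof is in Appendix~\ref{app:lower}. This utility satisfies (A1)--(A3). Hence, for $K\ge4$, the weak and strong minimax strategic regrets are both $\sqrt T$ up to logarithmic factors in $K$ and $T$.

\section{Strategic Behavior via Repeated Interaction}\label{sec:repeated}

The arms need not know the instance in advance. As in the simulations of \cite{KB23}, suppose that the mechanism is restarted in epochs $e=1,2,\dots$ and that the arms play $\bs^e$ in epoch $e$. Arm $i$ has \emph{no swap regret} if, for every continuous $\phi\colon[0,1]\to[0,1]$,
\[
\limsup_{n\to\infty}\frac1n\sum_{e\le n}\big(v_i(\phi(s_i^e),s_{-i}^e)-v_i(\bs^e)\big)\le0 .
\]
See \cite{BM07,SL07} for learning rules of this kind and their relation to correlated equilibria.

\begin{corollary}
If all arms have no swap regret under \algo{} with $\delta=K^{-2}$, then $\limsup_n\frac1n\sum_{e\le n}R_T(\algo,\bs^e)$ obeys the bound of Corollary~\ref{cor:strong}.
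\end{corollary}

\begin{proof}
Let $\bsigma$ be a weak limit point of the empirical distributions of play. Since $v_i$ is continuous, no continuous $\phi$ is profitable under $\bsigma$. Every measurable $\phi$ is an almost-everywhere limit of continuous ones, so $\bsigma$ is a correlated equilibrium. The claim follows from weak compactness and the continuity of $R_T$ in $\bs$ (Appendix~\ref{app:exist}).
\end{proof}

This statement is asymptotic. The arms acquire their information in the early epochs, and we do not bound how many epochs that takes.

\section{Discussion}

In the strategic click-bandit, the number of arms affects the optimal regret by at most a logarithmic factor. The gain comes from each arm responding to the quality of the others. Nash equilibrium includes this assumption, but \algo{} relies on it more heavily than UCB-S does. Proposition~\ref{prop:private} shows that some such reliance is necessary.

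Our constants are large and have not been optimized. We also do not treat coalitions, or arms that change their click-rates within a run. The exact logarithmic factors and the best dependence on $\delta$ remain open. So does the optimal regret when each arm has only partial information about its competitors.

\begin{thebibliography}{99}\small
\bibitem{AM92} D.~Abreu and H.~Matsushima. Virtual implementation in iteratively undominated strategies: complete information. \emph{Econometrica}, 1992.
\bibitem{AFPT11} N.~Alon, F.~Fischer, A.~Procaccia and M.~Tennenholtz. Sum of us: strategyproof selection from the selectors. \emph{TARK}, 2011.
\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem{AM12} P.~Azar and S.~Micali. Rational proofs. \emph{STOC}, 2012.
\bibitem{Bas94} K.~Basu. The traveler's dilemma: paradoxes of rationality in game theory. \emph{American Economic Review}, 1994.
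\bibitem{BCP25} A.~Ben Yahmed, C.~Calauz\`enes and V.~Perchet. Strategic multi-armed bandit problems under debt-free reporting. arXiv:2501.16018.
\bibitem{BM07} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 2007.
\bibitem{BD87} A.~Brandenburger and E.~Dekel. Rationalizability and correlated equilibria. \emph{Econometrica}, 1987.
\bibitem{BMSW19} M.~Braverman, J.~Mao, J.~Schneider and S.~M.~Weinberg. Multi-armed bandit problems with strategic arms. \emph{COLT}, 2019.
\bibitem{CLW25} R.~Canetti, E.~Linder and C.~Wagaman. Refereed learning. arXiv:2510.05440.
\bibitem{CRS25} M.~Christ, D.~Reichman and J.~Shafer. Protocols for verifying smooth strategies in bandits and games. Preprint, 2025.
\bibitem{ESS23} S.~Esmaeili, S.~Shin and A.~Slivkins. Robust and performance incentivizing algorithms for multi-armed bandits with strategic agents. arXiv:2312.07929.
\bibitem{Gli52} I.~Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the AMS}, 1952.
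\bibitem{KB23} T.~Kleine Buening, A.~Saha, C.~Dimitrakakis and H.~Xu. Bandits meet mechanism design to combat clickbait in online recommendation. arXiv:2311.15647, November 2023.
\bibitem{KB24} T.~Kleine Buening, A.~Saha, C.~Dimitrakakis and H.~Xu. Strategic linear contextual bandits. arXiv:2406.00551.
\bibitem{LZ26} X.~Li and Z.~Zhong. MESHA: mechanism-enforced sequential halving for strategic linear bandits. arXiv:2607.14706.
\bibitem{Mas99} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies}, 1999.
\bibitem{SL07} G.~Stoltz and G.~Lugosi. Learning correlated equilibria in games with compact sets of strategies. \emph{Games and Economic Behavior}, 2007.
\bibitem{SW25} T.~Sugaya and A.~Wolitzky. Nonrecursive dynamic incentives: a rate of convergence approach. \emph{Theoretical Economics} 20:1461--1520, 2025.
\end{thebibliography}

\appendix
\section*{Appendix}
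Sections~\ref{app:exist} and~\ref{app:private} prove Lemma~\ref{lem:exist} and Proposition~\ref{prop:private}. Section~\ref{app:char} proves the characterization (Theorem~\ref{thm:char}). Sections~\ref{app:regret} and~\ref{app:lower} prove the upper and lower regret bounds.

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

The probability of a sequence of pulls $i_t$ and click outcomes $c_t$ equals $\prod_ts_{i_t}^{c_t}(1-s_{i_t})^{1-c_t}$ times a factor independent of $\bs$. Hence $v_i$ and $R_T$ are polynomials in $\bs$. By Glicksberg's theorem \cite{Gli52}, a game with finitely many players, compact metric strategy spaces and continuous utilities has a mixed NE.

Given a correlated equilibrium, let $S_i$ be the support of its $i$-th marginal. For each rational $s'$, almost every $s_i$ does at least as well as $s'$ against the conditional law of $s_{-i}$. Otherwise, switching to $s'$ on the exceptional set would be profitable. By continuity, almost every $s_i$ is a best response to a distribution on $S_{-i}$. The set of such best responses is closed, because the distributions on $S_{-i}$ form a weakly compact set. It therefore contains $S_i$, and $\prod_iS_i$ is $0$-stable. \qed

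\section{Proof of Proposition~\ref{prop:private}}\label{app:private}

Let $C_i$ be the number of clicks of arm $i$, and let $\Delta=\frac14\min\{1,\sqrt{K/T}\}$. When all means are $1/2$, some arm $i$ has equilibrium utility at most $T/K$. Let $\bsigma$ be the prescribed profile for the instance in which $\mu_i$ alone is raised to $1/2+\Delta$. Let $\P_0$ and $\P_1$ be the laws of play under $\bsigma$ in the original and the raised instance.

In the original instance, $\bsigma$ is a unilateral deviation by arm $i$, so $\E_0[C_i]\le T/K$. The two laws differ only in the rewards of arm $i$. The chain rule gives
\[
\mathrm{KL}(\P_0,\P_1)=\E_0[C_i]\cdot\tfrac12\log\frac1{1-4\Delta^2}\le\frac{4\Delta^2T}{K}\le\frac14 .
\]
By Pinsker's inequality, $\E_1[C_i]\le T/K+T/\sqrt8\le6T/7$. In the raised instance, the learner's expected utility is $\sum_j\mu_j\E_1[C_j]\le T/2+\Delta\E_1[C_i]$, and the benchmark is $T/2+\Delta T$. The regret is at least $\Delta T/7$. \qed

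\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

Fix a $\delta$-stable set $S$. We repeatedly use the following consequence of stability: $s_i\notin S_i$ if some mixed strategy earns more than $v_i(s_i,s_{-i})+\delta$ against every $s_{-i}\in S_{-i}$.

\subsection{Preliminaries}

\begin{lemma}\label{lem:time}
In every run, the blocks take at most $T/10$ rounds and yield at most $s_0T/50$ clicks. Moreover, $Q\ge s_0T/2$.
\end{lemma}
\begin{proof}
At each level, a descent uses at most $4D+4$ blocks and an inspection at most $3$, including calls to \textsc{Award}. An audit uses at most $6$ blocks in steps 1 and 3, at most $10$ on targets, and at most $3$ on each of the at most $3(D-1)$ arms of its chains. Since $D\ge2$, a run uses at most $13D$ blocks per level.

We have $\sum_km_k\le3\Lambda/\eps^2=3s_0T/(2000D)$, and a $k$-block takes at most $5m_k/s_0$ rounds. This proves the first claim. It follows that $Q\ge0.9(s_0-7\eps)T-1\ge s_0T/2$.
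\end{proof}

Label the possible blocks of each arm by their role and level. There are at most $20J$ labels per arm. Give each label independent streams of click outcomes and rewards, where the $r$-th click receives the $r$-th reward. Let $\cE$ be the event that the following hold for every arm $i$:
\begin{enumerate}
\item[(a)] In each possible $k$-block, the first $m_k$ rewards have average within $\eps_k/(16H)$ of $\mu_i$.
\item[(b)] Each possible $k$-block that does not time out has $|\hat s-s_i|\le\eps_k/16$.
\item[(c)] If $s_i\ge s_0/2$, none of its possible blocks times out.
\item[(d)] Whenever $i$ has been pulled $n$ times, its number of clicks is within $\eps T/2$ of $s_in$.
\end{enumerate}
By Hoeffding's inequality, (a) fails for a given block with probability at most $2(KT)^{-10}$. With a union bound over block lengths, (b) fails with probability at most $2T(KT)^{-10}$. In (c), the permitted pulls yield at least $2m_k$ clicks in expectation, so a Chernoff bound gives failure probability at most $e^{-m_k/4}\le(KT)^{-10}$. For given $i$ and $n$, (d) fails with probability at most $2e^{-\eps^2T/2}\le2(KT)^{-10}$. Hence, under every profile,
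\[
\P(\cE)\ge1-\zeta,\qquad \zeta:=(KT)^{-6}.
\]
The symbols $\approx$, $\lesssim$ and $\gtrsim$ will hide \emph{additive} errors of at most $100T\zeta$. Our assumptions imply $T\ge10^6$, so these errors are below $10^{-20}\delta$. We also record that
\begin{equation}\label{eq:budget}
b\le T,\qquad \frac{s_0qT}{5}=pT+\frac{20\eps T}{s_0}\ge b,\qquad \frac{20\eps T}{s_0}\le\frac{s_0T}{10}.
\end{equation}
On $\cE$, every completed $k$-block of arm $i$ satisfies
\begin{equation}\label{eq:dhat}
\big|\hat d-(s^*(\mu_i)-s_i)\big|\le\eps_k/8 .
\end{equation}

\begin{lemma}\label{lem:decode}
Suppose that $s_i$ encodes $(k,a)$ and that $\cE$ holds. Then the message of $i$ is $(k,a)$. If $k=J$ and $i$ becomes the candidate, it reaches its quota and at most $20\eps T/s_0$ rounds remain afterwards.
\end{lemma}
\begin{proof}
At a level $\ell<k$, \eqref{eq:dhat} gives $|\hat d|\le(\frac5{16}+\frac1{64}+\frac18)\eps_\ell<\eps_\ell/2$. At level $k$, it gives $|\hat d-a\eps_k|\le3\eps_k/8$. This proves the first claim.

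Let $k=J$ and $T'=T-N\ge0.9T$. Since $0\le s^*(\mu_i)-s_i\le5.25\eps$ and $|s^*(\hat\mu)-s^*(\mu_i)|\le\eps/16$,
\[
(s_i-8\eps)T'-1\le Q\le(s_i-\eps)T' .
\]
By (d), the $T'$ rounds available to $i$ suffice to reach $Q$. If it reaches $Q$ after $n$ pulls in total, then $s_in+\eps T/2\ge Q$. Thus $s_i(T'-n)\le10\eps T$, and the claim follows from $s_i\ge s_0/2$.
\end{proof}

\subsection{Reduction to a Game of Messages}

Fix $i\ne y$ and arbitrary $s_{-i}$. For a message $z$, define the \emph{idealized run} using the same streams and coins as the actual run, with four changes:
\begin{itemize}
\item the message of $i$ is set to $z$;
\item every $k$-block of $i$ yields its $m_k$ clicks and rewards, and takes no time;
\item if $i$ passes in \textsc{Award}, it is credited with $Q$ clicks in total;
\item the first prize in the audit of $i$ is omitted.
\end{itemize}
Let $V(z)$ be the expected number of clicks of $i$ in this run. The idealized run never uses the click outcomes of $i$; in particular, $N$ counts only pulls of other arms. Hence $V(z)$ depends on $s_{-i}$ but not on $s_i$.

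Let $\pi$ be the law of the message determined by the reading streams of $i$ under $s_i$. For this definition, a block that would time out counts as speaking with option $1$. Let $\rho$ be the probability that the test for the first prize succeeds. Neither $\pi$ nor $\rho$ depends on $s_{-i}$.

Apart from timeouts, the reading streams affect the clicks of $i$ in blocks, and the value of its quota, only through its message. They are independent of all other streams. By Lemma~\ref{lem:time}, the horizon never interrupts a block. A timeout of $i$ or an unfilled quota can only reduce its clicks, since $i\ne y$. Therefore
\begin{equation}\label{eq:upper}
v_i(s_i,s_{-i})\le\sum_z\pi(z)V(z)+b\rho .
\end{equation}
Now let $s_i^z$ be the codeword for $z$. On $\cE$, it never times out, sends $z$, and fills any quota, by Lemma~\ref{lem:decode}. By \eqref{eq:dhat}, it also wins the first prize when audited. That prize is paid before any other arm is pulled. Thus
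\begin{equation}\label{eq:lowerV}
v_i(s_i^z,s_{-i})\gtrsim V(z)+b .
\end{equation}

\begin{lemma}\label{lem:messages}
For $i\ne y$, every strategy in $S_i$ encodes a message. If $V(z')\gtrsim V(z)+2\delta$ for all $s_{-i}\in S_{-i}$, then no strategy in $S_i$ encodes $z$.
\end{lemma}
\begin{proof}
If $s_i$ encodes no message, then $\rho\le\zeta$ by \eqref{eq:dhat}. By \eqref{eq:upper} and \eqref{eq:lowerV}, playing $s_i^z$ with $z\sim\pi$ gains $\gtrsim b>2\delta$ against every $s_{-i}$. So $s_i\notin S_i$.

If $s_i$ encodes $z$, then $\pi(z)\ge1-\zeta$, so $v_i(s_i,s_{-i})\lesssim V(z)+b$. Under the stated hypothesis, the codeword for $z'$ gains $\gtrsim2\delta$.
\end{proof}

\begin{lemma}\label{lem:ylow}
$S_y\subseteq[s_0/2,1]$.
\end{lemma}
\begin{proof}
Let $U$ be the number of rounds from the first pull of $y$ onwards, with $U=0$ if $y$ is never pulled. Its law does not depend on $s_y$, and inspections give $\E[U]\ge qT$. A strategy below $s_0/2$ earns at most $s_0\E[U]/2$.

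Suppose instead that $y$ plays $s^*(\mu_y)$. On $\cE$ it passes both the inspection and \textsc{Award}, so outside audits it receives all $U$ rounds. In an audit it receives at least $0.9T\ge0.9U$ rounds. Expected clicks equal the click-rate times expected pulls, so it earns $\gtrsim0.9s_0\E[U]$. The gain is $\gtrsim0.4s_0qT\ge2b$, by \eqref{eq:budget}.
\end{proof}

From now on, let $s_{-i}\in S_{-i}$. On $\cE$, no block of another arm times out, and every other arm except $y$ sends the message it encodes. Let $t_a$ be the mean of the target of option $a$ under these encoded messages. It does not depend on the message of $i$. Define
\[
\Psi(t,t')=\E[\psi(X-Y)],
\]
where $X,Y$ are independent averages of $m_J$ Bernoulli variables with means $t,t'$. By monotone coupling, $\Psi$ is nondecreasing in $t$. If $|t-t'|\le\eps/2$, the clipping in $\psi$ is active with probability at most $4(KT)^{-10}$, and it changes the value by at most $1/\eps\le\sqrt T$. Hence
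\begin{equation}\label{eq:linear}
|\Psi(t,t')-(t-t')/\eps|\le\zeta\qquad\text{if }|t-t'|\le\eps/2 .
\end{equation}

\begin{lemma}\label{lem:payoff}
For $i\ne y$, the expected idealized clicks of $i$ outside audits are a function $G(k)$ of its level alone. For some $C_0$ independent of $(k,a)$,
\begin{equation}\label{eq:V}
V(k,a)\approx C_0+G(k)+\frac b{10}\sum_{a'=1}^5\Psi(t_a,t_{a'})+b\,\frac{J+1-k}{4J}\Big(\Psi(t_a,\mu_i)-\frac14\Big).
\end{equation}
Both $C_0$ and $G$ may depend on $s_{-i}$.
\end{lemma}
\begin{proof}
Outside audits, the option of $i$ is used only if $i$ is a guide. After that, $i$ is never pulled again, because $x$ and $y$ are leaves.

Consider the audit of another arm, on $\cE$. Whether $i$ lies on a given chain is determined by arms above it. If it does, it is read in full and receives two $J$-blocks, whatever its message. If it does not, its message has no effect on whether it is that chain's target. So these clicks do not depend on its message.

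In its own audit, on $\cE$, only the second and third prizes depend on its message. Taking their expectations gives \eqref{eq:V}.
\end{proof}

\subsection{The Choice of Option: Part (ii)}

Let $\eta=\eps/(8K)$. We show by induction on $h$ that, under every profile in $S$, an arm $i\neq y$ at a node $w$ of height $h$ satisfies
\begin{equation}\label{eq:target}
t_{a_i}\ge\mu(w)-(2^h-1)\eta .
\end{equation}
This is trivial at a leaf. Let $h\ge1$ and $e=(2^{h-1}-1)\eta$. By induction, every option $a$ of $w$ satisfies $\mu(a)-e\le t_a\le\mu(a)$ for all $s_{-i}\in S_{-i}$.

Choose $a^*$ with $\mu(a^*)=\mu(w)$, and suppose that $\mu(a)\le\mu(w)-e-\eta$. Then $t_a\le t_{a^*}-\eta$ for all $s_{-i}\in S_{-i}$. Replacing $(k,a)$ by $(k,a^*)$ lowers no term of \eqref{eq:V}. By \eqref{eq:linear}, it raises the term with $a'=a^*$ by at least
\[
\frac b{10}\big(\Psi(t_{a^*},t_{a^*})-\Psi(t_{a^*}-\eta,t_{a^*})\big)\approx\frac b{80K}>2\delta .
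\]
Lemma~\ref{lem:messages} rules out $a$. Hence $\mu(a_i)\ge\mu(w)-e-\eta=\mu(w)-2^{h-1}\eta$, which is (ii). Also $t_{a_i}\ge\mu(a_i)-e$, which gives \eqref{eq:target}.

\subsection{The Choice of Level: Parts (iii) and (iv)}

For an arm $i\ne y$ at node $w$, put $g_i=\mu(w)-\mu_i$. By \eqref{eq:target}, any option $a$ that it uses in $S_i$ satisfies $g_i-\eps/8\le t_a-\mu_i\le g_i$ for all $s_{-i}\in S_{-i}$. We have $b/(32J)>2\delta$. By \eqref{eq:linear} and monotonicity, the last term of \eqref{eq:V} behaves as follows.
\begin{enumerate}
\item[(L1)] If $g_i\le\eps/8$, then $\Psi(t_a,\mu_i)\le\frac18+\zeta$. Raising the level increases the term by $\gtrsim2\delta$.
\item[(L2)] If $g_i\ge\eps/2$, then $\Psi(t_a,\mu_i)\ge\frac38-\zeta$. Lowering the level increases the term by $\gtrsim2\delta$.
\end{enumerate}

To compare values of $G$, we compare idealized runs on the same streams, assuming (a)--(c). Let $i$ be at an internal node whose other arm is $j$. Let $\tau$ be the first level at which their comparison streams are separated, with $\tau=\infty$ if there is none. Put
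\[
\kappa=\min\{k_j,\tau\},\qquad M_\ell=2(m_1+\dots+m_\ell).
\]
Neither $\kappa$ nor the event that the descent reaches this node depends on the message of $i$. If the node is reached, $i$ has level $k$, and $i$ does not become the candidate, then its number of clicks is exactly
\begin{equation}\label{eq:race}
M_{\min\{k+1,\kappa\}} .
\end{equation}
Indeed, if $k<\kappa$, then $i$ speaks alone before separation and receives two extra $(k+1)$-blocks. If $k\ge\kappa$, the race ends at level $\kappa$. At that level $j$ speaks or the arms are separated, so $i$ receives no extra blocks.

\paragraph{Part (iii).} By (L1) and Lemma~\ref{lem:messages}, it suffices to show $G(J)\gtrsim G(k)$ for $k<J$. A candidate of level $J$ receives $Q$ clicks. By Lemma~\ref{lem:time}, this exceeds anything obtainable from blocks alone. For a leaf arm, becoming the candidate does not depend on its message, so the claim follows.

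Now let $i$ be at an internal node. If it becomes the candidate with level $k$, then $j$ is the guide and $k_j\le\min\{k,\tau\}$. When $i$ has level $J$ instead, $j$ is still the guide, so $i$ is still the candidate. If $i$ does not become the candidate with level $k$, it receives at most $M_\kappa$ clicks by \eqref{eq:race}. With level $J$ it receives $M_\kappa$ or $Q$. This proves (iii).

Let $A,B$ be the arms of an internal node $w$, with $\mu_A\le\mu_B$. Parts (ii) and (iii) imply:
\begin{enumerate}
\item[($*$)] If some strategy in $S_A$ or $S_B$ uses option $1$ or $2$, then $g_B\le\eps/8$ and every strategy in $S_B$ has level $J$.
\end{enumerate}

\paragraph{Part (iv), first claim.} Suppose that $\mu_B-\mu_A>\eps_\ell/2$ for some $\ell<J$. We show that $A$ uses no level above $\ell$. By (a), the level-$k$ comparison blocks estimate $\mu_B-\mu_A$ within $\eps_k/8$. Since $\eps_\ell/2=8\eps_{\ell+1}$, we have $\tau\le\ell+1$. Also, $A$ has the smaller comparison average at level $J$.

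Arm $A$ cannot become the candidate, whatever its message. For that, $B$ would have to be the guide and use option $1$ or $2$. By ($*$), $B$ would have level $J$, so both arms would speak at level $J$. But then $A$ would be the guide.

Since $\kappa\le\ell+1$, \eqref{eq:race} now gives $G(k)\approx G(\ell)$ for all $k\ge\ell$. As $g_A>8\eps$, (L2) and Lemma~\ref{lem:messages} exclude every level above $\ell$.

\paragraph{Part (iv), second claim.} Suppose that $g_B\ge\eps/2$, so that also $g_A\ge\eps/2$. By ($*$), neither arm can become the candidate, whatever its own message. Let $\ell$ be the largest level encoded by a strategy in $S_A$ or $S_B$, and let $i$ be an arm that uses it. Then $\kappa\le\ell$ for every $s_{-i}\in S_{-i}$. If $\ell\ge2$, then \eqref{eq:race} gives $G(\ell-1)\approx G(\ell)$. By (L2) and Lemma~\ref{lem:messages}, arm $i$ does not use level $\ell$, a contradiction. Hence $\ell=1$.

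\subsection{The Arm $y$: Completing Part (i)}

Let $s^\circ=s^*(\mu_y)$, and let $s\ge s_0/2$ satisfy $|s-s^\circ|>2\eps$. Fix $s_{-y}\in S_{-y}$. We show that $s^\circ$ is better than $s$ by more than $\delta$. We first make two observations, valid on $\cE$.

First, every descent ends with a candidate. In any race, (iv) and (a) show that the comparison averages differ by at most $5\eps_\ell/8$ at each level $\ell<k_A$. So the race cannot end before an arm speaks.

Second, every candidate other than $y$ has level $J$. For leaves, including $x$, this follows from (iii). If the candidate is at an internal node, then $k_B=J$ by ($*$). If the candidate is $A$, then $B$ is the guide, so $k_A=J$ as well. By Lemma~\ref{lem:decode}, such a candidate leaves at most $20\eps T/s_0$ rounds to $y$.

In particular, on $\cE$, if $y$ fails a test and \textsc{Award}$(x)$ is called, then $y$ collects at most $s_0T/50+20\eps T/s_0\le0.12s_0T$ clicks. We now split the runs into three classes. The class is determined before $y$ is first pulled.
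\begin{itemize}
\item \emph{Inspections.} On $\cE$, the strategy $s^\circ$ passes and receives all $T$ rounds, while $s$ fails by \eqref{eq:dhat}. So $s$ loses $\gtrsim0.88s_0qT$ in expectation.
\item \emph{Descents that reach $y$.} Let $T'\ge0.9T$ be the number of rounds left on arrival. Up to the failure of $\cE$, the strategy $s^\circ$ earns $s^\circ T'$ in expectation. If $|s-s^\circ|\le10\eps$, then $s$ earns at most $s^\circ T'+10\eps T$. Otherwise, on $\cE$, its level-$(J-1)$ reading block has $|\hat d|>8\eps=\eps_{J-1}/2$. It then fails and earns at most $0.12s_0T\le s^\circ T'$. So $s$ gains $\lesssim10\eps T\le0.1s_0qT$.
\item \emph{Audits and all other descents.} Here $s$ earns $\lesssim pT+20\eps T/s_0=0.2s_0qT$ in total.
\end{itemize}
Thus $v_y(s^\circ,s_{-y})-v_y(s,s_{-y})\gtrsim s_0qT/2>2\delta$, and $s\notin S_y$. Together with Lemmas~\ref{lem:messages} and~\ref{lem:ylow}, this proves (i) and completes the proof of Theorem~\ref{thm:char}. \qed

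\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

By \eqref{eq:loss}, audits, inspections and the complement of $\cE$ contribute at most $2L(p+q+\zeta)T=\cO(LqT)$ to the regret. Consider a descent on $\cE$. Heights strictly decrease along its path, and $2^h\le K$ at the root. Summing Theorem~\ref{thm:char}(ii) shows that every visited node $w$ satisfies
\begin{equation}\label{eq:path}
\mu(w)\ge\mu^*-\eps/8 .
\end{equation}

\paragraph{The races.} Consider a race between $A$ and $B$ at node $w$, with $\mu_A\le\mu_B$. As shown at the end of Appendix~\ref{app:char}, it ends at level $k=\min\{k_A,k_B\}$. Including the extra blocks, it takes $\cO(\Lambda/(s_0\eps_k^2))$ rounds.

Each of these rounds loses $\cO(L\eps_k/s_0)$. For $k=1$, this follows from $\eps_1>s_0/192$. For $k\ge2$, Theorem~\ref{thm:char}(iv) gives
\[
\mu(w)-\mu_B<\eps/2\qquad\text{and}\qquad\mu_B-\mu_A\le\eps_{k-1}/2=8\eps_k .
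\]
Both click-rates are within $6\eps_k$ of their desired values, so \eqref{eq:loss} and \eqref{eq:path} give the claim. The at most $D$ races therefore cost
\[
\cO\Big(\frac{LD\Lambda}{s_0^2\,\eps}\Big)=\cO\Big(\frac{L\eps T}{s_0}\Big).
\]

\paragraph{The candidate.} If the candidate is a leaf arm, its mean is at least $\mu^*-\eps/8$ by \eqref{eq:path}. Otherwise ($*$) gives $\mu_B\ge\mu^*-\eps/4$. If the candidate is $A$, then $k_A=J$, and Theorem~\ref{thm:char}(iv) gives $\mu_B-\mu_A\le8\eps$. In every case the candidate's mean is at least $\mu^*-9\eps$.

A candidate other than $y$ has level $J$, and $|s_y-s^*(\mu_y)|\le2\eps$. So the candidate's click-rate is within $6\eps$ of its desired value. Its pulls cost at most $15L\eps T$.

\paragraph{The remaining rounds.} A candidate other than $y$ leaves at most $20\eps T/s_0$ rounds, by Lemma~\ref{lem:decode}. These cost $\cO(L\eps T/s_0)$. If the candidate is $y$, then $|\hat d|\le2\eps+\eps_\ell/8<\eps_\ell/2$ at every level $\ell<J$. So it passes and receives all remaining rounds, which we have already counted.

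\paragraph{Conclusion.} Since $\eps/s_0\le q$, the total regret is $\cO(LqT)$. Using $m_J\ge s_0T/(2000D)$ and $J=\cO(\log T)$,
\[
qT=\frac{100\eps T}{s_0^2}+\frac{5pT}{s_0}
=\cO\Big(\frac{H\sqrt{T\log K\,\log(KT)}}{s_0^{5/2}}+\frac{\delta K^2\log K\,\log T}{s_0^2}\Big).
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a NE $\bsigma$. Let $W$ be the number of rounds in which arm $1$ is not pulled, and let $f(s)$ be its expectation under $(s,\sigma_{-1})$. Almost every $s$ drawn from $\sigma_1$ maximizes $s(T-f(s))$. Fix such an $s$. The regret conditional on $s$ is at least
\[
f(s)+(T-f(s))(s-\tfrac12)^2 .
\]
If $|s-\frac12|>\frac14$ or $f(s)\ge T/2$, this is at least $T/16$, which suffices.

Otherwise $s$ is an interior maximizer, so $f'(s)=(T-f(s))/s\ge T/2$. Draw in advance $T$ independent click outcomes $c_1,\dots,c_T$ for the successive pulls of arm $1$. Then $W$ is a function of these outcomes and of independent randomness whose law does not depend on $s$. Differentiating their likelihood gives
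\[
f'(s)=\E[W\xi],\qquad \xi=\frac{\sum_{n=1}^T(c_n-s)}{s(1-s)} .
\]
Since $s\in[\frac14,\frac34]$, we have $\xi\le4T$, and Hoeffding's inequality gives $\P(\xi>6\sqrt{T\log T})\le T^{-2}$. As $0\le W\le T$,
\[
T/2\le f'(s)\le6\sqrt{T\log T}\,f(s)+4 .
\]
For $T\ge16$ this yields $f(s)\ge\frac1{24}\sqrt{T/\log T}$. Averaging over $s\sim\sigma_1$ completes the proof. \qed

\end{document}
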